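# Polynomial Capacity Violation Is Unavoidable for Directed All-or-Nothing Flow under Randomized ETH

Claude

*Autonomous unpublished manuscript*

And the Limits of Rounding Its Linear Relaxation

***Abstract*—In the all-or-nothing flow problem, one routes as many as possible of $k$ splittable commodities in a directed network, where the common demand may exceed the edge capacities. Liu, Richa, Rost and Schmid obtained a constant fraction of the optimal throughput while violating capacities by a factor $\tilde O(\sqrt k)$. We ask whether a violation polynomial in $k$ is necessary, and show that it is, assuming the randomized Exponential Time Hypothesis. For every $\epsilon>0$ there is a $\delta>0$ such that no polynomial-time algorithm with violation $k^{\delta}$ achieves even a $k^{\epsilon-1}$ fraction of the optimal throughput, already in acyclic networks. The main tool is an embedding of any 0/1 packing system on $k$ items into a network of quasi-polynomial size with the same $k$ commodities. It also shows, without any hypothesis, that keeping a constant fraction of the value of the linear relaxation requires violation $\Theta(\sqrt k)$ in the worst case.**

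## I. Introduction

Throughput maximization in directed networks is hard enough that its algorithms are usually allowed to exceed the edge capacities. The excess they need is well understood as a function of the size of the network. Much less is known about it as a function of the number of commodities, which is the natural parameter when a few bulk transfers share a large network.

### A. The ANF Problem

An instance $I$ of the *All-or-Nothing (Splittable) Multicommodity Flow (ANF)* problem consists of an $n$-node directed graph, rational capacities $c(e)>0$, and $k$ commodities $(s_i,t_i)$. All demands are equal, and we scale them to 1. As in [15], every commodity can be routed on its own, but single edges may have capacity far below 1. We write $|I|$ for the encoding length of $I$.

For $S\subseteq[k]$, let $\mathrm{vio}(S)$ be the least $\beta$ such that the commodities of $S$ can be routed in full, simultaneously, with load at most $\beta c(e)$ on every edge $e$. Let $OPT$ be the largest size of a set with $\mathrm{vio}(S)\le1$. An *$(\alpha,\beta)$-approximation* algorithm returns, with probability at least $2/3$, a set $S$ with $|S|\ge\alpha\cdot OPT$ and $\mathrm{vio}(S)\le\beta$.

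### B. Is a Polynomial in $k$ Necessary?

Liu, Richa, Rost and Schmid [15] gave a $(1/3,O(\sqrt{k\log n}))$-approximation. Chaturvedi et al. [2] later achieved violation $O(\log n/\log\log n)$ for every constant $\alpha<1$. As a function of $n$, this matches the hardness result of Chuzhoy, Guruswami, Khanna and Talwar [6].

None of these results says whether the power of $k$ in [15] is needed, and there are reasons to expect that polylogarithmic violation in $k$ would do. In undirected graphs whose capacities are at least the demand, the known guarantees are polylogarithmic in $k$ [5]. Moreover, by [2], an instance that forces violation $k^\delta$ must have at least $2^{\Omega(k^{\delta})}$ nodes. A polynomial-time algorithm then has time exponential in a power of $k$ at its disposal. Such a network would also have to make the same few commodities meet exponentially often, without letting them use each other's routes as detours.

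### C. Our Contributions

Our main contribution is that a polynomial violation is nevertheless necessary. We assume the randomized Exponential Time Hypothesis (ETH) [12], in the form that no bounded-error algorithm decides 3SAT on $\nu$ variables in time $2^{o(\nu)}$. For every $\epsilon\in(0,1/2)$ and some $\delta=\Omega(\epsilon^2)$, we show that no polynomial-time algorithm can distinguish the following two kinds of acyclic instances (Theorem III.6):

- some $k^{1-\epsilon}$ commodities can be routed with no violation;
- every set of at least $k^{\epsilon}$ commodities needs violation greater than $k^{\delta}$.

Under the same hypothesis, for small fixed $\delta$, the time needed to get constant throughput with violation $k^\delta$ is $\exp((\log|I|)^{\Theta(1/\delta)})$ (Corollary III.8).

Our second contribution is the embedding behind this result (Theorem II.4). Any $m$ constraints of the form $\sum_{i\in Q}x_i\le b$ on $k$ variables can be enforced, up to an absolute constant factor, by an acyclic network of size $(2m)^{O(\log^2k)}$ with one commodity per variable.

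Third, we determine the limits of the linear relaxation used in [2, 15], with no complexity assumption. The worst-case violation needed to keep a fixed fraction $\alpha<1$ of its value lies between
$$\Omega\Big(\min\Big\{\sqrt k,\frac{\log n}{(\log\log n)^3}\Big\}\Big)\quad\text{and}\quad O\Big(\min\Big\{\sqrt k,\frac{\log n}{\log\log n}\Big\}\Big)$$
(Corollary IV.3). In particular, the exponent $1/2$ in [15] is the right one for this relaxation.

All our lower bounds use edges whose capacity is much smaller than the demand. They say nothing about the case in which every edge can carry a whole commodity.

### D. Technical Novelty

The obvious way to enforce a constraint is to send its commodities through a common edge. This fails when there are many constraints, because a commodity can leave the common edge along the route of another and skip the constraints that follow. We instead attach integer vectors to the edges, and require the vectors along a path of commodity $i$ to add up to roughly a codeword for $i$.

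Keeping a separate sum for each constraint would make the network exponential in $m$. Our main step merges two networks so that their two sums are forced to agree approximately, and then exposes only one rounded sum to the outside. The merged network has the same interface as its parts, so $\log m$ rounds of merging suffice.

We then need hard packing systems with few items. Label Cover with polynomially small soundness is known to be hard when the alphabets are exponentially large [16]. We use short hashes of labels as items. The size of the alphabet then shows up only in the number of constraints, where we can afford it.

### E. Organization

Section II constructs the embedding and Section III proves the hardness result. Section IV treats the linear relaxation, and Section V transfers the hardness to time-scheduled networks. Section VI discusses related work and Section VII concludes.

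## II. Construction and Analysis

A *packing system* consists of $k\ge2$ items, a family $\mathcal Q$ of $m\ge1$ distinct subsets of $[k]$, and an integer $b\in[k]$. Its polytope is
$$P=\Big\{x\in[0,1]^k:\ \sum_{i\in Q}x_i\le b\ \text{ for all }Q\in\mathcal Q\Big\}.$$
We fix such a system throughout this section. Logarithms are to base 2. Let $p=\lceil\log k\rceil$ and $d=16p$. We begin with the usual greedy code.

**Claim II.1.** *In time polynomial in $k$ one can find $\mathbf u_1,\dots,\mathbf u_k\in\{0,1\}^d$, each with exactly $p$ ones, such that $\langle\mathbf u_i,\mathbf u_j\rangle\le p/2$ for $i\ne j$.*

*Proof.* A word of $[16]^p$ agrees in more than $p/2$ positions with at most $2^p16^{p/2}=8^p$ words. Greedy selection therefore yields at least $2^p\ge k$ words that pairwise agree in at most $p/2$ positions. Replace each letter by the corresponding unit vector of length 16. □

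Set
$$M=4k^2,\qquad W=dkM,\qquad L=W+M,$$
and define the affine functions
$$w_i(y)=\frac{2\langle\mathbf u_i,y\rangle}{pM}-1\qquad(y\in\mathbb R^d).$$
They satisfy $w_i(M\mathbf u_i)=1$ and $w_i(M\mathbf u_j)\le0$ for $j\neq i$, as well as
$$|w_i(y)-w_i(y')|\le \frac2M\,\|y-y'\|_\infty. \tag{1}$$

A *gadget* is an acyclic multigraph with an entry node and an exit node, in which every edge has a capacity $c(e)>0$ and a *shift* $\sigma(e)\in\mathbb Z_{\ge0}^d$. A *traversal* is a path $\gamma$ from the entry to the exit. Its shift $\sigma(\gamma)$ is the sum of the shifts of its edges. For $\kappa\ge1$ and $\mathcal Q'\subseteq\mathcal Q$, we speak of a *$\kappa$-gadget for $\mathcal Q'$* if the following hold.

**(G1)** For each $i\in[k]$ there is a random traversal whose shift is always $M\mathbf u_i$. If $g_i(e)$ denotes the probability that it uses $e$, then $\sum_ix_ig_i(e)\le c(e)$ for all edges $e$ and all $x\in P$.

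**(G2)** For each $Q\in\mathcal Q'$ there are edge lengths $\ell\ge0$ of *cost* $\sum_ec(e)\ell(e)\le\kappa b$, such that $\ell(\gamma)\ge w_i(\sigma(\gamma))$ for every traversal $\gamma$ and every $i\in Q$.

Condition (G1) provides the intended routing. Condition (G2) says that every path, intended or not, pays for $Q$ if its shift resembles the codeword of a member of $Q$.

**Claim II.2.** *For each $Q\in\mathcal Q$ there is a 1-gadget for $\{Q\}$ with three nodes and $k+1$ edges.*

*Proof.* Join the entry to a middle node by an edge of capacity $b$ and shift 0. For each $j\in[k]$ add an edge of capacity 1 and shift $M\mathbf u_j$ that ends at the exit. It starts at the middle node if $j\in Q$, and at the entry otherwise. Item $j$ uses the unique traversal containing its edge, which gives (G1).

For (G2), give the first edge length 1 and all others length 0. Let $i\in Q$. The traversal of $j\in Q$ has length $1\ge w_i(M\mathbf u_j)$, and the traversal of $j\notin Q$ has length $0\ge w_i(M\mathbf u_j)$. □

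The *size* of a gadget is its number of nodes plus its number of edges.

**Claim II.3.** *From $\kappa$-gadgets $\Gamma_0$ for $\mathcal Q_0$ and $\Gamma_1$ for $\mathcal Q_1$, each of size at most $Z$, one can construct a $(\kappa\exp(2/k))$-gadget for $\mathcal Q_0\cup\mathcal Q_1$ of size $O(L^{2d+1}Z)$.*

*Proof.* Form a chain of $2L$ gadgets $\Gamma_0,\Gamma_1,\Gamma_0,\Gamma_1,\dots$ by identifying the exit of each with the entry of the next. An edge of the chain has *type* $a$ if it lies in a copy of $\Gamma_a$.

A *state* is a pair $(z,\rho)$ of vectors in $\{0,\dots,L-1\}^d$. The new gadget has a node $(v,z,\rho)$ for each node $v$ of the chain and each state. Each chain edge $e=(v,v')$ and each state give the following *lift* of $e$, where operations are coordinatewise.

| Type of $e$ | From | To | New shift |
|---|---|---|---|
| 0 | $(v,z,\rho)$ | $(v',\,z+\sigma(e),\,(\rho+\sigma(e))\bmod L)$ | $\lfloor(\rho+\sigma(e))/L\rfloor$ |
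| 1 | $(v,z,\rho)$ | $(v',\,z-\sigma(e),\,\rho)$ | $0$ |

A lift is omitted if the new value of $z$ lies outside $\{0,\dots,L-1\}^d$. Each lift of $e$ has capacity $c(e)/(WL)^d$.

Add a new entry, joined by a single *toll edge* to a new node $o$. Join $o$ to every copy of the entry of the chain, and join every copy of the exit of the chain to a new exit. These additional edges have capacity $k$ and shift 0. The resulting graph is acyclic and has the stated size.

A traversal $\gamma$ of the new gadget picks an initial state $(z_0,\rho_0)$ and then projects to one traversal of each of the $2L$ copies. Let $y_a$ be the sum of the original shifts of its edges of type $a$. The final value of $z$ is $z_0+y_0-y_1$, so $\|y_0-y_1\|_\infty<L$. The new shifts are the carries produced by adding to $\rho$, so
$$\sigma(\gamma)=\lfloor(\rho_0+y_0)/L\rfloor. \tag{2}$$
Thus $\|\sigma(\gamma)-y_0/L\|_\infty\le1$, and hence
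$$\|\sigma(\gamma)-y_a/L\|_\infty\le2\qquad\text{for }a=0,1. \tag{3}$$

*Condition (G1).* For item $i$, draw its random traversal in each of the $2L$ copies. Independently, draw $z_0\in\{0,\dots,W-1\}^d$ and $\rho_0\in\{0,\dots,L-1\}^d$ uniformly.

Shifts are nonnegative and add up to $M\mathbf u_i$ in each copy. So $z-z_0$ rises from 0 to $M\mathbf u_i$ in every copy of $\Gamma_0$, and falls back to 0 in the following copy of $\Gamma_1$. Since $L=W+M$, no omitted lift is ever needed, and we obtain a traversal. By (2) its shift is $\lfloor(\rho_0+LM\mathbf u_i)/L\rfloor=M\mathbf u_i$.

Condition on the path in the chain, and let $e$ be one of its edges. The state on reaching $e$ is an injective function of $(z_0,\rho_0)$, which is uniform on $(WL)^d$ values. Hence each lift of $e$ is used with overall probability at most $g_i(e)/(WL)^d$, and its capacity constraint follows from that of $e$. The additional edges carry at most $\sum_ix_i\le k$.

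*Condition (G2).* Let $Q\in\mathcal Q_a$, with lengths $\ell$ in $\Gamma_a$. Give every lift of an edge $e$ of type $a$ the length $\ell(e)/L$. Give the toll edge length $4/M$, and all other edges length 0. Each edge of $\Gamma_a$ has $L$ copies, each with at most $L^{2d}$ lifts. The cost is therefore at most
$$\Big(\frac LW\Big)^d\kappa b+\frac{4k}M=\Big(1+\frac1{dk}\Big)^d\kappa b+\frac1k\le\exp(2/k)\,\kappa b,$$
where we used $\kappa b\ge1$.

Let $i\in Q$, let $\gamma$ be any traversal, and let $\gamma_1,\dots,\gamma_L$ be its projections to the copies of $\Gamma_a$. The length of $\gamma$ is at least
$$\frac4M+\frac1L\sum_{j=1}^Lw_i(\sigma(\gamma_j))=\frac4M+w_i(y_a/L)\ge w_i(\sigma(\gamma)).$$
The equality holds because $w_i$ is affine, and the inequality follows from (1) and (3). □

It remains to attach terminals that force each commodity to produce approximately its own shift.

**Theorem II.4.** *Given a packing system $(k,\mathcal Q,b)$ with $|\mathcal Q|=m$, one can construct in time $(2m)^{O(\log^2k)}$ an acyclic ANF instance with $k$ commodities such that:*

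*(a) there are unit $s_i$–$t_i$ flows $g_i$ with $\sum_ix_ig_i(e)\le c(e)$ for all edges $e$ and all $x\in P$;*

*(b) $\mathrm{vio}(S)\ge|S\cap Q|/(128\,b)$ for all $S\subseteq[k]$ and $Q\in\mathcal Q$.*

*Proof.* Let $H=\lceil\log m\rceil$, so that $H\le k$. Place the gadgets of Claim II.2 at the leaves of a complete binary tree of height $H$, with repetitions if necessary, and merge them by Claim II.3. Since $\exp(2H/k)<8$, the result is an 8-gadget $\Gamma$ for $\mathcal Q$. As $L=k^{O(1)}$ and $d=O(\log k)$, each level multiplies the size by $2^{O(\log^2k)}$.

Let $R=2pM$, which is a multiple of 8. The network has a node $(v,y)$ for each node $v$ of $\Gamma$ and each $y\in\mathbb Z_R^d$. For each edge $e=(v,v')$ of $\Gamma$ and each $y$, it has an edge from $(v,y)$ to $(v',y+\sigma(e))$ of capacity $8c(e)/R^d$. Let
$$Y_i=\big\{y\in\mathbb Z_R^d:\ \langle\mathbf u_i,y\rangle\bmod R\in\{0,\dots,R/8-1\}\big\}.$$
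Some coordinate of $\mathbf u_i$ equals 1, so $|Y_i|=R^d/8$. Add new nodes $s_i$ and $t_i$. For every $y\in Y_i$, add edges of capacity 1 from $s_i$ to $(\text{entry},y)$ and from $(\text{exit},y+M\mathbf u_i)$ to $t_i$. Parallel edges may be subdivided. The network is acyclic, its capacities have $O((H+1)\log^2k)$ bits, and it can be written down in the stated time.

For (a), start at a uniformly random $y\in Y_i$ and follow an independent copy of the random traversal in (G1). This gives a random $s_i$–$t_i$ path, and hence a unit flow. It uses each copy of an edge of $\Gamma$ with at most $8/R^d$ times the original probability, so (a) follows from (G1). Since $P$ contains the unit vectors, every commodity can be routed on its own.

For (b), give each copy of an edge of $\Gamma$ the length that (G2) provides for $Q$, and give the terminal edges length 0. The cost is at most $8\cdot8b=64b$.

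Let $i\in Q$. Sources have no incoming edges and sinks have no outgoing edges. Hence every $s_i$–$t_i$ path projects to a traversal $\gamma$ of $\Gamma$, and
$$\langle\mathbf u_i,\sigma(\gamma)\rangle\equiv R/2+j\pmod R\qquad\text{for some }|j|<R/8 .$$
The left side is a nonnegative integer, so it is at least $3R/8=3pM/4$. Thus $w_i(\sigma(\gamma))\ge1/2$, and by (G2) the path has length at least $1/2$.

In a routing of $S$ with violation $\beta$, the sum over all edges of load times length is therefore at least $|S\cap Q|/2$. It is also at most $64b\beta$, which proves (b). □

## III. Hardness of Approximation

A *Label Cover* instance consists of a bipartite graph $(A,B,\mathcal E)$ without isolated vertices, alphabets $\Sigma_A,\Sigma_B$, and a possibly partial map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling. We use the theorem of Moshkovitz and Raz in the following weak form.

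**Fact III.1** ([16]; see also [18, Theorem 2.8]). *There is an integer $C\ge1$ with the following property. For $N^{-1/C}\le\eta\le1/2$, a 3SAT formula of size $N$ can be transformed, in time polynomial in $N$ and $2^{(1/\eta)^C}$, into a Label Cover instance with*
$$|\mathcal E|\le(N/\eta)^C\quad\text{and}\quad|\Sigma_A|,|\Sigma_B|\le2^{(1/\eta)^C}.$$
*Its value is 1 if the formula is satisfiable, and at most $\eta$ otherwise.*

Fix $\epsilon\in(0,1/2)$ and let $t=\lceil3/\epsilon\rceil+1\le4/\epsilon$. We assume that $N$ is sufficiently large in terms of $\epsilon$. The reduction has one free parameter, an integer $\lambda$ with
$$(\log N)^4\le\lambda\le N^{1/(Ct)}. \tag{4}$$
Apply Fact III.1 with $\eta=\lambda^{-t}$. Then $|A|\le N^{C+1}$ and $\log|\Sigma_A|\le\lambda^{Ct}\le N$. Let $r$ be the least integer with $\lambda^r\ge N^{C+5}$, and put
$$D=\lambda^r\le N^{C+6},\qquad b=\lambda^{Ct}+1,\qquad\mu=\lceil\lambda^{2/3}\rceil,\qquad h=\mu b.$$

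*Items.* A random *probe* is drawn as follows. Choose $v\in B$ with probability proportional to its degree. Choose $t$ edges $e_j=(u_j,v)$ at $v$, uniformly and independently. Finally choose a uniformly random function $\psi:\Sigma_B\to[\lambda^2]$.

A *test* is a sequence of $r$ independent probes, and we draw $D^{t-3}$ independent tests. An *item* is one of these tests together with an *answer* in $[\lambda^2]$ for each of its probes. Each test has $D^2$ items, so the number of items is
$$k=D^{t-1},\qquad N\le k\le N^{7Ct}. \tag{5}$$

*Constraints.* A label $a\in\Sigma_A$ *explains* an item *at* $u\in A$ if the following holds for every probe of the item and every $j$ with $u_j=u$: the value $\psi(\pi_{e_j}(a))$ is defined and equals the answer to that probe. In particular, if $u$ does not occur in an item, then every label explains it at $u$.

A set $Q$ of exactly $h$ items is *scattered* if there is a vertex $u\in A$ at which no label explains more than $b$ of its members. Let $\mathcal Q$ consist of the scattered sets and the empty set. The reduction outputs the network of Theorem II.4 for $(k,\mathcal Q,b)$.

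**Claim III.2.** *If the formula is satisfiable, then some set of $D^{t-3}$ items meets every scattered set in at most $b$ items.*

*Proof.* Fix a labeling that satisfies all edges. From each test, take the item that answers each probe with $\psi$ applied to the label of $v$. At every $u$, the label of $u$ explains all these items. So a scattered set contains at most $b$ of them. □

A *list assignment* $\Lambda$ gives each $u\in A$ a list $\Lambda(u)$ of $\lambda$ labels, with repetitions allowed. It *passes* a probe if the $t$ sets $\psi(\pi_{e_j}(\Lambda(u_j)))$ have a common element. It passes a test if it passes all the probes of that test.

**Claim III.3.** *If the formula is unsatisfiable, then with probability $1-o(1)$ every list assignment passes fewer than $D$ of the tests.*

*Proof.* Fix $\Lambda$, draw a probe, and write $X_j=\pi_{e_j}(\Lambda(u_j))$. We first show that
$$\Pr[X_1\cap X_2\neq\emptyset]\le\lambda^2\eta. \tag{6}$$
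Label each $u\in A$ by a random entry of its list. Independently, let each $v\in B$ choose a random incident edge $e'=(u',v)$ and a random entry $a'$ of $\Lambda(u')$. It takes the label $\pi_{e'}(a')$, or an arbitrary label if this is undefined.

A uniformly random edge $e=(u,v)$, together with the edge $e'$ chosen by $v$, is distributed as $(e_1,e_2)$. Hence the expected fraction of satisfied edges is at least $\lambda^{-2}\Pr[X_1\cap X_2\ne\emptyset]$. This fraction is at most $\eta$, which proves (6).

Suppose that $X_1,\dots,X_t$ are pairwise disjoint. There are at most $\lambda^t$ ways to pick one symbol from each. The picked symbols are distinct, so they have the same image under $\psi$ with probability $\lambda^{-2(t-1)}$. Altogether, $\Lambda$ passes a probe with probability at most
$$\binom t2\lambda^{2-t}+\lambda^{2-t}\le\lambda^{3-t}.$$
It passes a test with probability at most $D^{3-t}$. The probability that it passes at least $D$ of the $D^{t-3}$ tests is therefore at most $1/D!\le2^{1-D}$. There are at most $|\Sigma_A|^{\lambda|A|}\le2^{N^{C+3}}$ list assignments, and $D\ge N^{C+5}$. The union bound completes the proof. □

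**Claim III.4.** *If every list assignment passes fewer than $D$ tests, then every set of at least $D^3$ items contains a scattered set.*

*Proof.* Let $S$ contain no scattered set. Fix $u\in A$ and $U\subseteq S$ with $|U|\ge h$. We claim that some label explains at least a $1/(6\mu)$ fraction of $U$ at $u$.

Suppose not, and draw a uniformly random $h$-subset of $U$. A given label explains at least $b$ of its members with probability at most
$$\binom hb(6\mu)^{-b}\le\Big(\frac{3h}{6\mu b}\Big)^b=2^{-b}.$$
Since $|\Sigma_A|<2^b$, some $h$-subset of $U$ is scattered. This is a contradiction.

Now build $\Lambda(u)$ greedily. At each step, add a label that explains the most items of $S$ not yet explained at $u$. While at least $h$ such items remain, each step removes at least a $1/(6\mu)$ fraction of them. By (4) and (5),
$$\frac{\lambda}{6\mu}\ge\frac{(\log N)^{4/3}}{12}>\ln k .$$
So after $\lambda$ steps, fewer than $h$ items of $S$ remain unexplained at $u$.

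Do this for every $u$. Fewer than $h|A|\le2N^{C+3}\le D$ items remain unexplained at some vertex. For any other item of $S$, its answers show that $\Lambda$ passes its test. Hence $|S|<D+(D-1)D^2\le D^3$. □

**Theorem III.5.** *For $\lambda$ satisfying (4), the reduction runs in time at most $2^{\lambda^{2Ct}}$. It outputs an acyclic ANF instance with $N\le k\le N^{7Ct}$ commodities, such that:*

*(a) if the formula is satisfiable, then $OPT\ge k^{1-\epsilon}$;*

*(b) otherwise, with probability $1-o(1)$, every set $S$ with $|S|\ge k^\epsilon$ has $\mathrm{vio}(S)>\sqrt\lambda$.*

*Proof.* Since $\epsilon(t-1)\ge3$, we have $k^{1-\epsilon}\le D^{t-3}$ and $k^\epsilon\ge D^3$. Part (a) follows from Claim III.2 and Theorem II.4(a). In part (b), Claims III.3 and III.4 show that $S$ contains a scattered set. Theorem II.4(b) then gives
$$\mathrm{vio}(S)\ge \frac h{128b}=\frac\mu{128}>\sqrt\lambda .$$

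There are at most $k^h$ scattered sets, and they can be listed by trying all sets, vertices and labels. The whole reduction, including Theorem II.4, thus takes time $2^{O(h\log^3k)}$. Finally, $h\le2\lambda^{Ct+1}$, and $\log^3k\le\lambda$ by (4) and (5). □

Let $\mathrm{Gap}(\epsilon,\beta)$ be the problem of distinguishing acyclic instances with $OPT\ge k^{1-\epsilon}$ from those in which every set of at least $k^\epsilon$ commodities has violation greater than $\beta$. A $(k^{2\epsilon-1},\beta)$-approximation algorithm solves this problem, because the violation of its output can be computed by linear programming. Choosing $\lambda$ now gives our main theorem.

**Theorem III.6.** *There is an absolute constant $c_0>0$ such that the following hold for every $\epsilon\in(0,1/2)$.*

*(a) Assume the randomized ETH, and fix $0<\delta\le c_0\epsilon^2$. Then no bounded-error algorithm solves $\mathrm{Gap}(\epsilon,k^\delta)$ in time $\exp\big(O((\log|I|)^{c_0\epsilon^2/\delta})\big)$. In particular, ANF in acyclic networks has no polynomial-time $(k^{2\epsilon-1},k^\delta)$-approximation.*

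*(b) Assume only that 3SAT has no bounded-error quasi-polynomial-time algorithm. Then for every constant $a\ge1$, no bounded-error polynomial-time algorithm solves $\mathrm{Gap}(\epsilon,(\log k)^a)$.*

*Proof.* For (a), let $c_0=1/(2000C^2)$ and $\lambda=\lceil N^{14Ct\delta}\rceil\le N^{15Ct\delta}$. Since $t\le4/\epsilon$,
$$\lambda^{2Ct}\le N^{480C^2\delta/\epsilon^2}\le N^{1/4}.$$
So (4) holds for large $N$, and the reduction takes time at most $2^{N^{1/4}}$. By (5), $\sqrt\lambda\ge k^\delta$. Moreover $\log|I|\le\lambda^{2Ct}$, which gives
$$(\log|I|)^{c_0\epsilon^2/\delta}\le N^{480C^2c_0}\le N^{1/4}.$$
The supposed algorithm would thus decide 3SAT with bounded error in time $2^{O(N^{1/4})}$. A formula on $\nu$ variables without repeated clauses has size $O(\nu^3\log\nu)$, so this time is $2^{o(\nu)}$. Polynomial running times are covered because $c_0\epsilon^2/\delta\ge1$.

For (b), take $\lambda=\lceil(\log N)^{2a+4}\rceil$. The reduction then takes quasi-polynomial time, and $\sqrt\lambda\ge(\log k)^a$ for large $N$. □

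The exponent $\delta$ cannot exceed $\epsilon$, since any $j$ commodities can be routed with violation $j$. The quasi-polynomial form of the time bound is also the correct one. To see this, we use the best known algorithm.

**Fact III.7** ([2]). *For every fixed $\alpha<1$ there is a randomized polynomial-time algorithm that, with high probability, routes at least $\alpha\cdot OPT_{LP}$ commodities with violation $O(\log n/\log\log n)$. Here $OPT_{LP}\ge OPT$ is the value of the relaxation stated in Section IV.*

**Corollary III.8.** *Fix $\alpha\in(0,1)$ and $0<\delta\le c_0/16$. An $(\alpha,k^\delta)$-approximation can be computed in time $\exp(O((\log|I|)^{1/\delta}))$. Under the randomized ETH, it cannot be computed in time $\exp(O((\log|I|)^{c_0/(16\delta)}))$.*

*Proof.* If the violation guaranteed by Fact III.7 is at most $k^\delta$, use that algorithm. Otherwise $k=O((\log n)^{1/\delta})$, and we solve a linear program for each of the $2^k$ sets of commodities. The lower bound is Theorem III.6(a) with $\epsilon=1/4$, since $\alpha\ge k^{-1/2}$ for large $k$. □

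## IV. Limits of Rounding the Relaxation

The relaxation of [15] maximizes $\sum_if_i$ over $f_i\in[0,1]$ and $s_i$–$t_i$ flows $(f_{i,e})_e$ of value $f_i$, subject to
$$\sum_if_{i,e}\le c(e)\qquad\text{and}\qquad f_{i,e}\le f_i\,c(e). \tag{7}$$
We first note that a threshold rule removes the factor $\sqrt{\log n}$ from the guarantee of [15].

**Claim IV.1.** *For $\alpha\in(0,1]$, one can find in deterministic polynomial time a set of at least $\alpha\cdot OPT_{LP}$ commodities with violation at most $2\sqrt{\alpha k}+1$.*

*Proof.* Take an optimal solution and let $\tau=1/\sqrt{\alpha k}$. Every selected commodity is routed along the flow $(f_{i,e}/f_i)_e$. Select all $i$ with $f_i\ge\tau$. By the first constraint in (7), they cause violation at most $1/\tau=\sqrt{\alpha k}$.

The remaining values $f_i$ have a sum $F\le k\tau$, and at least $\lceil F\rceil$ of them are positive. Select $\lceil\alpha F\rceil$ of the commodities with these positive values. By the second constraint in (7), they add at most $\alpha k\tau+1=\sqrt{\alpha k}+1$ to the violation. □

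**Theorem IV.2.** *Let $\alpha\in(0,1]$, and let $h$ be an integer with $2\le h\le\sqrt{\alpha k}$. There is an acyclic instance with $k$ commodities and $2^{O(h\log^3k)}$ nodes in which every set of at least $\alpha\cdot OPT_{LP}$ commodities has violation at least $h/128$.*

*Proof.* Apply Theorem II.4 to the family of all $h$-subsets of $[k]$, with $b=1$. The polytope $P$ contains $(1/h,\dots,1/h)$ and all unit vectors. Hence $f_i=1/h$ and $f_{i,e}=g_i(e)/h$ satisfy both constraints in (7), and $OPT_{LP}\ge k/h$. A set of at least $\alpha k/h\ge h$ commodities contains a member of the family, so Theorem II.4(b) applies. □

This lower bound holds however the selected commodities are rerouted. With $h=\lfloor\sqrt{\alpha k}\rfloor$, it matches Claim IV.1 up to an absolute constant whenever $\alpha k\ge4$.

**Corollary IV.3.** *Fix $\alpha\in(0,1)$, and let $k$ and $n$ be sufficiently large. Over instances with at most $k$ commodities and at most $n$ nodes, the worst-case violation needed to route $\alpha\cdot OPT_{LP}$ commodities is $O(\min\{\sqrt k,\log n/\log\log n\})$ and $\Omega(\min\{\sqrt k,\log n/(\log\log n)^3\})$.*

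*Proof.* The upper bound combines Claim IV.1 and Fact III.7. For the lower bound, let $h=\lfloor c_1\min\{\sqrt k,\log n/(\log\log n)^3\}\rfloor$, where $c_1>0$ is small in terms of $\alpha$. Apply Theorem IV.2 with $\lceil h^2/\alpha\rceil\le k$ commodities. The network has $2^{O(h\log^3h)}\le n$ nodes. □

## V. Application in Delay-Tolerant Networks

Liu et al. [15] apply ANF to networks of stationary and mobile nodes that have unlimited buffers and meet on a fixed schedule. We describe such a network by its list of connections. A connection joins two nodes during a time interval, and can carry a given total volume of data in either direction. A *speed-up* of $\beta$ multiplies all these volumes by $\beta$.

**Theorem V.1.** *Every acyclic ANF instance can be transformed in polynomial time into a time-scheduled network with the same commodities, in which a set $S$ can be delivered with speed-up $\beta$ exactly when $\mathrm{vio}(S)\le\beta$. Hence Theorem III.6 holds for time-scheduled networks, under the same hypotheses.*

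*Proof.* Make every node stationary, and generate all commodities at time 0. Sort the edges by the position of their tails in a topological order. For each edge $e=(u,v)$ in turn, create a mobile node that connects first to $u$ and later to $v$, with volume $c(e)$ both times. All connections occupy disjoint time intervals, in the order of their creation.

Every edge entering a node is served before every edge leaving it. So a flow with violation $\beta$ can be carried out edge by edge with speed-up $\beta$.

Conversely, the mobile node of $e$ can move data between stationary nodes only from $u$ to $v$, and it moves at most $\beta c(e)$ units. The routes of the delivered data thus form a flow with violation at most $\beta$. □

## VI. Related Work

Chekuri, Khanna and Shepherd [5] introduced ANF and gave polylogarithmic approximations in undirected graphs. Chekuri and Ene [3] obtained such guarantees, with constant congestion, for symmetric demands in directed graphs. Both works assume that the demand fits on every edge. The model without this assumption, and its strengthened relaxation, are studied in [2, 15]. The guarantee stated in [2] is violation $O(\min\{k,\log n/\log\log n\})$.

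The closest earlier lower bound is that of Chuzhoy, Guruswami, Khanna and Talwar [6], which followed work of Andrews and Zhang [1] on directed congestion minimization. It gives hardness $n^{\Omega(1/\beta)}$ for violation $\beta$ up to order $\log n/\log\log n$, together with a corresponding integrality gap. It needs a weaker hypothesis than ours, and it holds for unit demands and capacities. However, it does not exclude constant throughput with violation polylogarithmic in $k$.

Giving each commodity its own direction in a lattice is an idea found in [6] and in the multicut gap of Saks, Samorodnitsky and Zosin [17]. Our lifts are variants of voltage graph constructions [10]. Itai [13] and Ding, Kyng and Zhang [7] encode general linear programs as two-commodity flow problems. In those reductions the variables do not become commodities, and large capacity violations are not controlled. Kim and Médard [14] study the opposite task of computing the polytope of feasible demands of a given network.

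For packing problems, Chekuri and Khanna [4] introduced a constraint for every small clique of a hard graph. Sandeep [18] pushed this approach to cliques of any polylogarithmic size, to prove hardness of vector scheduling. Our scattered sets play the role of these cliques, and they reach an overload polynomial in the number of items.

Section III also uses several established devices. Taking answered tests as items goes back to Feige et al. [9]. Amplifying a gap by sampling repeated tests is the method of Zuckerman [19], also used by Håstad [11]. The argument for (6) is a standard list-decoding step, as in Feige's work on set cover [8].

## VII. Conclusion

Under the randomized ETH, any polynomial-time algorithm with constant throughput for directed ANF must in the worst case violate capacities by a power of the number of commodities. For guarantees measured against the linear relaxation, the exponent is exactly $1/2$, unconditionally.

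We have not determined the best exponent for general polynomial-time algorithms. Our lower bound on it is a small constant that depends on Fact III.1. It would also be interesting to know whether the embedding can be made polynomial in $k$ and $m$, which would close the gap in Corollary IV.3.

## References

[1] M. Andrews and L. Zhang, "Logarithmic hardness of the directed congestion minimization problem," in *STOC*, 2006.

[2] A. Chaturvedi, C. Chekuri, M. Liu, A. W. Richa, M. Rost, S. Schmid, and J. Weber, "Improved throughput for all-or-nothing multicommodity flows with arbitrary demands," arXiv:2005.04533.

[3] C. Chekuri and A. Ene, "The all-or-nothing flow problem in directed graphs with symmetric demand pairs," *Math. Program.*, vol. 154, 2015.

[4] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, vol. 33, no. 4, 2004.

[5] C. Chekuri, S. Khanna, and F. B. Shepherd, "The all-or-nothing multicommodity flow problem," *SIAM J. Comput.*, vol. 42, no. 4, 2013.

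[6] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, "Hardness of routing with congestion in directed graphs," in *STOC*, 2007.

[7] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," arXiv:2201.11587.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[9] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, no. 2, 1996.

[10] J. L. Gross and T. W. Tucker, *Topological Graph Theory*. Wiley, 1987.

[11] J. Håstad, "Clique is hard to approximate within $n^{1-\epsilon}$," *Acta Math.*, vol. 182, 1999.

[12] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[13] A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, no. 4, 1978.

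[14] A. Kim and M. Médard, "Computing bounds on network capacity regions as a polytope reconstruction problem," arXiv:1103.0361.

[15] M. Liu, A. W. Richa, M. Rost, and S. Schmid, "A constant approximation for maximum throughput multicommodity routing and its application to delay-tolerant network scheduling," in *IEEE INFOCOM*, 2019.

[16] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, vol. 57, no. 5, 2010.

[17] M. Saks, A. Samorodnitsky, and L. Zosin, "A lower bound on the integrality gap for minimum multicut in directed networks," *Combinatorica*, vol. 24, no. 3, 2004.

[18] S. Sandeep, "Almost optimal inapproximability of multidimensional packing problems," in *FOCS*, 2021, arXiv:2101.02854.

[19] D. Zuckerman, "On unapproximable versions of NP-complete problems," *SIAM J. Comput.*, vol. 25, no. 6, 1996.
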